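\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\allowdisplaybreaks

\title{Optimal long-time error estimates for the Hamiltonian\\ in random batch Hamiltonian Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
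We determine for how long Hamiltonian dynamics with random batches nearly conserve the Hamiltonian. For an evolution time $T$ and a time step $\Delta t$, Li, Liu and Peng bounded the error by $\cO(\sqrt{T(1+T^2)\Delta t})$ in the strong sense and by $\cO(T(1+T^2)\Delta t)$ in the weak sense. For potentials bounded from below, we improve these bounds to $\cO(\sqrt{T\Delta t})$ and $\cO(T\Delta t)$, which extends the admissible times from $T\ll\Delta t^{-1/3}$ to $T\ll\Delta t^{-1}$. The estimates control all moments of the maximal error, need no second derivatives, and allow harmonic confinement. For Lipschitz forces they also hold for the leapfrog scheme. We compute the leading terms of both errors at equilibrium and find that the new rates are attained by every smooth system in our class with nonzero batch noise. On the critical scale $T\sim\Delta t^{-1}$, for nondegenerate batch noise, we prove that the Hamiltonian converges in law as a process and identify the limit. This holds in any dimension, with no integrability or ergodicity assumption.
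\end{abstract}

\section{Introduction}\label{sec:intro}

Sampling by Markov chains is a basic tool in statistical physics and Bayesian inference, and Hamiltonian Monte Carlo (HMC) \cite{duane,neal} is one of its most widely used forms. To sample from a Gibbs distribution
\begin{gather}
\rho(x)\propto\exp[-\beta U(x)],\qquad x\in\bbR^d,
\end{gather}
HMC follows the dynamics of $H(x,p)=U(x)+|p|^2/2$ for a time $T$. Long trajectories are useful because they travel far while keeping $H$ nearly constant. For many-body systems and large data sets, however, $U$ is a sum of many terms and the force is expensive. The random batch strategy \cite{jll,chen} replaces the sum by a small random part of it, renewed after each time step $\Delta t$. The Hamiltonian then drifts, and one needs to know how large $T$ may be.

Li, Liu and Peng \cite{llp} studied this question for their splitting HMC method with random batches (RB-SHMC). They assume that the forces and the Hessians of the subsampled terms are bounded, that the initial momentum has a fourth moment, and that $T(1+T^2)\Delta t\ll1$. For the error $\Delta H$ at time $T$ and $\varphi\in C_b^\infty$, they prove \cite[Theorem 3.1]{llp}
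\begin{gather}\label{eq:old}
\begin{split}
(\bbE|\Delta H|^2)^{1/2}&\le C\sqrt{T(1+T^2)\Delta t},\\
|\bbE[\varphi(H^0+\Delta H)-\varphi(H^0)]|&\le C_\varphi T(1+T^2)\Delta t,
\end{split}
\end{gather}
where $H^0$ is the initial value and the dynamics are solved exactly between renewals. These bounds are small for $T\ll\Delta t^{-1/3}$. We know of no later improvement of them.

In this paper we show that the true threshold for sampling problems is $T\sim\Delta t^{-1}$, and we describe the error below, at and beyond it. The algorithm is left unchanged. The results are the following.
\begin{enumerate}[(a)]
\item For bounded forces, we prove estimates with explicit constants for all $T$ and $\Delta t$, for every moment of the maximal error, and without Hessian bounds. They imply \eqref{eq:old}. When $U$ is bounded from below, which is automatic if $e^{-\beta U}$ is integrable, the factor $1+T^2$ disappears. For bounded $T\Delta t$, the same rates hold for a class of unbounded forces and for the leapfrog scheme (Theorem \ref{thm:main}).

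\item At equilibrium, we find the exact leading terms of the strong and weak errors, uniformly for $T\Delta t\to0$. Unless the batch noise vanishes identically, the maximal error tends to zero if and only if $T\Delta t\to0$. The weak estimate also extends there to all bounded measurable functions of $(x,p)$ (Theorem \ref{thm:sharp}).

\item For nondegenerate batch noise and any initial density, the Hamiltonian at time $\tau/\Delta t$ converges in law as a process in $\tau$. The limit is given by a quadratic form on the first integrals of the exact dynamics, and it is the same with and without the leapfrog discretization (Theorem \ref{thm:limit}).

\item For bounded Lipschitz forces with $U$ bounded from below and batch variance bounded away from zero, the mean error is of exact order $T\Delta t$ up to times of order $\Delta t^{-3}$ (Proposition \ref{prop:heat}).
\end{enumerate}

The heating effect itself is well known. It has been studied by replacing the batch error with white noise \cite{chen,wu}, and Liang, Xu and Zhao \cite{liang} explain the diffusive growth of the energy error by a formal expansion. The trajectory estimates in \cite[Appendix A]{jll} concern a fixed time interval. The long-time results in \cite{jls,lu,paulin} concern dynamics with friction, which is absent within an HMC trajectory.

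The scale $\Delta t^{-1}$ is also what averaging theory suggests. Diffusion limits under rapidly oscillating random perturbations were proved by Borodin and Freidlin \cite{borodin} for a single well in one degree of freedom, by Yan \cite{yan} for several wells, and by Freidlin and Wentzell \cite{fw} in regions with action-angle coordinates. A sampling problem rarely has such structure, and Theorem \ref{thm:limit} does not require it. The idea of restricting a quadratic form to first integrals comes from work on diffusions with a large drift \cite{bhn,barret}. Our process is discrete in time, has no smoothing effect, and is forced only in the momentum. We treat it through an identity for a symmetric sweep over all batches. Such sweeps have been used as integrators \cite{cobb}. Here they appear only in the proof, where they play the role of the cycles in the theory of centered random walks \cite{mathieu}.

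Section \ref{sec:method} recalls the method and fixes the notation. Section \ref{sec:theory} states and proves the three theorems. Section \ref{sec:examples} gives examples and further lower bounds, and the appendices contain the proofs of the lemmas.

\section{The random batch dynamics in splitting Hamiltonian Monte Carlo}\label{sec:method}

The method of \cite{llp} writes the potential as $U_1+U_2$. The nonstiff part $U_1$ drives the dynamics, and $U_2$ enters only the acceptance step. With an index set $\cJ$ of size $N_J$ and a batch $\xi\subset\cJ$ of size $s$, the nonstiff part and its batch approximation are
\begin{gather}
U_1=V_1-\frac1{N_J}\sum_{j\in\cJ}\psi_j,\qquad U_\xi=V_1-\frac1s\sum_{j\in\xi}\psi_j .
\end{gather}
We take unit mass, which amounts to rescaling time and momentum, and abbreviate $h=\Delta t$.

\begin{algorithm}[H]
\caption{(One iteration of RB-SHMC \cite{llp})}
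\begin{algorithmic}[1]
\State Given $x_0$, draw $p_0\sim\mathcal N(0,\beta^{-1}I_d)$ and put $z_0=(x_0,p_0)$.
\For{$\ell=0,\dots,L-1$}
\State Draw a uniform batch $\xi_\ell$, independently of the past, and put $z_{\ell+1}=\Psi_h^{\xi_\ell}(z_\ell)$.
\EndFor
\State Move to $x_L$ with probability $\min(1,e^{-\beta(U_2(x_L)-U_2(x_0))})$, and stay at $x_0$ otherwise.
\end{algorithmic}
\end{algorithm}

We consider two choices of the map $\Psi^\xi_h$. In the \emph{random batch flow}, which is the subject of \eqref{eq:old}, it is the solution map at time $h$ of
\begin{gather}\label{eq:flow}
\dot z=b_\xi(z),\qquad b_\xi(x,p)=(p,-\nabla U_\xi(x)).
\end{gather}
If the force is merely continuous, any measurable choice of solutions is allowed. In the \emph{random batch leapfrog scheme}, which is the one implemented, $\Psi_h^\xi(x,p)=(x',p')$ with
\begin{gather}\label{eq:leap}
x'=x+hp-\frac{h^2}2\nabla U_\xi(x),\qquad p'=p-\frac h2\big(\nabla U_\xi(x)+\nabla U_\xi(x')\big).
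\end{gather}

As in \cite{llp}, the estimates concern the dynamics within one iteration. The part $U_2$ plays no further role, so we write $U$ for $U_1$, and we allow general initial data $z_0$. Set
\begin{gather}
H(x,p)=U(x)+\tfrac12|p|^2,\qquad T=Lh,\qquad \Delta H_\ell=H(z_\ell)-H(z_0).
\end{gather}
The exact dynamics conserve $H$, so $\Delta H_L$ is the error in \eqref{eq:old}. Let $\bbE_\xi$ be the average over one batch, and define
\begin{gather}
w_\xi=U-U_\xi,\qquad \chi_\xi=\nabla w_\xi,\qquad \Sigma(x)=\bbE_\xi\big[\chi_\xi(x)\chi_\xi(x)^{\top}\big].
\end{gather}
The proofs use only that $\xi$ is uniform on a finite set and that $\bbE_\xi w_\xi\equiv0$.

\section{Theoretical properties of the random batch dynamics}\label{sec:theory}

We prove the upper bounds in Section \ref{subsec:error}, show that they are attained in Section \ref{subsec:sharp}, and treat the critical time scale in Section \ref{subsec:limit}. For random variables we write $\|\cdot\|_q=(\bbE|\cdot|^q)^{1/q}$.

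\subsection{Error estimates on long time intervals}\label{subsec:error}

We work under either of two assumptions. The first is weaker than that of \cite{llp}.

\begin{assumption}\label{as:A}
The dynamics are the random batch flow, and each $U_\xi$ is $C^1$ with $|\nabla U_\xi|\le G$.
\end{assumption}

\begin{assumption}\label{as:B}
We have $h\le1$ and $U\ge0$, and each $U_\xi$ is $C^1$ with $|\nabla U_\xi|^2\le G^2(1+U)$. The dynamics are the random batch flow or the leapfrog scheme. In the latter case, each $\nabla U_\xi$ is also $G$-Lipschitz.
\end{assumption}

Under Assumption \ref{as:B} we put $\Lambda(z)=1+H(z)$.

\begin{remark}\label{rem:below}
Under Assumption \ref{as:A}, integration over the unit ball around $x$ gives $\int e^{-\beta U}\ge c_d\,e^{-\beta(U(x)+G)}$. Hence $\inf U>-\infty$ whenever $U$ has a Gibbs distribution. Periodic potentials are bounded from below as well.
\end{remark}

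\begin{theorem}\label{thm:main}
Let $z_0=(x_0,p_0)$ be deterministic, let $q\ge2$, and let $\varphi\in C^2(\bbR)$ have bounded first and second derivatives.
\begin{enumerate}[(i)]
\item Under Assumption \ref{as:A}, put
\[
\theta=G^2Th,\qquad \kappa=\min\Big\{H(z_0)-\inf U,\ \tfrac12(|p_0|+GT)^2\Big\}.
\]
Then, for all $h>0$ and $L\ge1$,
\begin{gather}
\Big\|\max_{\ell\le L}|\Delta H_\ell|\Big\|_q\le 8\sqrt{q\kappa\theta}+17q\theta,\label{eq:strong}\\
\big|\bbE\varphi(H(z_L))-\varphi(H(z_0))\big|\le\big(\|\varphi'\|_\infty+(8\kappa+9\theta)\|\varphi''\|_\infty\big)\theta.\label{eq:weak}
\end{gather}
\item Under Assumption \ref{as:B}, for each $\tau>0$ there is $C=C(G,q,\tau)$ such that, whenever $Th\le\tau$,
\begin{gather}
\Big\|\max_{\ell\le L}|\Delta H_\ell|\Big\|_q\le C\Lambda(z_0)\sqrt{Th},\label{eq:strongB}\\
\big|\bbE\varphi(H(z_L))-\varphi(H(z_0))\big|\le C(\|\varphi'\|_\infty+\|\varphi''\|_\infty)\Lambda(z_0)^2\,Th.\label{eq:weakB}
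\end{gather}
\end{enumerate}
\end{theorem}

\begin{remark}
Random initial data are handled by conditioning on $z_0$. Since $\kappa\le|p_0|^2+G^2T^2$, part (i) implies \eqref{eq:old}, using only a second moment of $p_0$. In the situation of Remark \ref{rem:below}, $\kappa$ is bounded independently of $T$, and the errors are $\cO(\sqrt{Th})$ and $\cO(Th)$ for $Th\le1$. The bounds depend on $d$ and $N_J$ only through $G$ and the initial energy.
\end{remark}

The proof compares the potential error $w_\xi$ at the end of a step with its value at $x+hp$, a point that does not depend on the batch. This separates the increment
\[
\delta_\xi(z)=H(\Psi_h^\xi(z))-H(z)
\]
into an exactly centered term and a remainder. For bounded forces the remainder is small uniformly in the momentum.

\begin{lemma}\label{lem:step}
Under either assumption, $\delta_\xi=\eta_\xi+r_\xi$ with $\bbE_\xi\eta_\xi(z)=0$ for all $z=(x,p)$, and the following hold.
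\begin{enumerate}[(i)]
\item Under Assumption \ref{as:A}, $|\eta_\xi|\le2Gh|p|$ and $|r_\xi|\le G^2h^2$.
\item Under Assumption \ref{as:B}, $|\eta_\xi|\le Ch\Lambda$ and $|r_\xi|\le Ch^2\Lambda$, with $C=C(G)$.
\item If each $U_\xi$ is $C^3$, then $h^{-2}\bbE_\xi\delta_\xi\to\frac12\tr\Sigma(x)$ and $h^{-2}\bbE_\xi\delta_\xi^2\to p\cdot\Sigma(x)p$ pointwise as $h\to0$.
\end{enumerate}
\end{lemma}

Appendix \ref{app:step} contains the proof. We also use that martingale differences $\eta_\ell$ satisfy $\|\sum\eta_\ell\|_q^2\le(q-1)\sum\|\eta_\ell\|_q^2$ for $q\ge2$ \cite{rio}. With Doob's inequality and $q^2/(q-1)\le2q$, this gives
\begin{gather}\label{eq:rio}
\Big\|\max_{k\le n}\Big|\sum_{\ell<k}\eta_\ell\Big|\Big\|_q^2\le2q\sum_{\ell<n}\|\eta_\ell\|_q^2 .
\end{gather}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\delta_\ell,\eta_\ell,r_\ell$ be the quantities of Lemma \ref{lem:step} at $(\xi_\ell,z_\ell)$. Since $\xi_\ell$ is independent of the past, the $\eta_\ell$ are martingale differences, and $\Delta H_n=\sum_{\ell<n}(\eta_\ell+r_\ell)$. Put $y_n=\|\max_{\ell\le n}|\Delta H_\ell|\|_q$, which is finite because there are finitely many batch sequences. Taylor's formula at each step gives
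\begin{gather}\label{eq:taylor}
\big|\bbE\varphi(H(z_L))-\varphi(H(z_0))\big|\le\sum_{\ell<L}\Big(\|\varphi'\|_\infty\bbE|r_\ell|+\|\varphi''\|_\infty\bbE[\eta_\ell^2+r_\ell^2]\Big).
\end{gather}

\textbf{Step 1} --- The strong error for bounded forces:

We have $\sum_{\ell<L}|r_\ell|\le\theta$, and so $|\bbE\Delta H_\ell|\le\theta$. The kinetic energy $\frac12|p_\ell|^2$ is at most $H(z_0)-\inf U+\Delta H_\ell$, and also at most $\frac12(|p_0|+GT)^2$. Therefore
\begin{gather}\label{eq:kinetic}
\tfrac12|p_\ell|^2\le\kappa+|\Delta H_\ell|,\qquad \tfrac12\bbE|p_\ell|^2\le\kappa+\theta .
\end{gather}
The first inequality gives $\|\eta_\ell\|_q^2=\|\eta_\ell^2\|_{q/2}\le8G^2h^2(\kappa+y_L)$. By \eqref{eq:rio},
\[
y_L\le\theta+4\sqrt{q\theta(\kappa+y_L)}\le\theta+4\sqrt{q\kappa\theta}+8q\theta+\tfrac12y_L .
\]
Absorbing the last term and using $2\le q$ proves \eqref{eq:strong}.

\textbf{Step 2} --- The weak error for bounded forces:

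The second inequality in \eqref{eq:kinetic} gives $\sum\bbE\eta_\ell^2\le8\theta(\kappa+\theta)$. Moreover $\sum r_\ell^2\le\theta^2$. Inserting these bounds in \eqref{eq:taylor} proves \eqref{eq:weak}.

\textbf{Step 3} --- Unbounded forces and the leapfrog scheme:

Put $\Lambda_0=\Lambda(z_0)$, so that $\|\Lambda(z_\ell)\|_q\le\Lambda_0+y_\ell$. Lemma \ref{lem:step}(ii) and \eqref{eq:rio} give
\[
y_n\le Ch^2\sum_{\ell<n}(\Lambda_0+y_\ell)+Ch\Big(\sum_{\ell<n}(\Lambda_0+y_\ell)^2\Big)^{1/2}.
\]
For $nh^2\le\tau$, the Cauchy--Schwarz inequality yields $y_n^2\le Ch^2\sum_{\ell<n}(\Lambda_0^2+y_\ell^2)$. The discrete Gr\"onwall inequality then gives $y_L^2\le C\Lambda_0^2Lh^2$, which is \eqref{eq:strongB}. In particular $\bbE\Lambda(z_\ell)^2\le C\Lambda_0^2$, and \eqref{eq:weakB} follows from \eqref{eq:taylor}.
\end{proof}

\subsection{Leading terms of the errors at equilibrium}\label{subsec:sharp}

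We now show that the new rates describe the actual error of each system. We use the same letter for a probability measure and its density.

\begin{theorem}\label{thm:sharp}
Let Assumption \ref{as:B} hold with $U_\xi\in C^3$. Suppose that $z_0$ has the law $\mu\propto e^{-\beta H}$ and that $\int\Lambda^4d\mu<\infty$. Then the law $\mu_L$ of $z_L$ satisfies
\begin{gather}\label{eq:tv}
\int|\mu_L-\mu|\,dz\le C(G,\beta)\Big(\int\Lambda^2d\mu\Big)Th .
\end{gather}
Let $\varphi$ be as in Theorem \ref{thm:main}. Along any sequence of pairs $(L,h)$ with $Th\to0$,
\begin{gather}
\frac{\bbE|\Delta H_L|^2}{Th}\longrightarrow\frac1\beta\int\tr\Sigma\,d\mu,\label{eq:sharpS}\\
\frac{\bbE[\varphi(H(z_L))-\varphi(H(z_0))]}{Th}\longrightarrow\frac\beta2\int\varphi'(H)\,p\cdot\Sigma p\,d\mu .\label{eq:sharpW}
\end{gather}
If $\Sigma\not\equiv0$, then along any sequence with $h\to0$, the quantity $\|\max_{\ell\le L}|\Delta H_\ell|\|_2$ tends to zero if and only if $Th\to0$.
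\end{theorem}

\begin{remark}
If $\Sigma\not\equiv0$ and $\varphi'>0$, both limits are positive. They also give the exact dependence on the batch size, because $\Sigma(x)$ is $\frac{N_J-s}{s(N_J-1)}$ times the covariance of $\nabla\psi_j(x)$ for a uniform index $j$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\textbf{Step 1} --- The total variation estimate:

We use reversibility in the way familiar from the study of HMC acceptance rates \cite{beskos}. Let $\cR(x,p)=(x,-p)$. For both dynamics, $\Psi_h^\xi$ preserves volume and has the inverse $\cR\Psi_h^\xi\cR$. Hence
\[
\mu_1(z)=\mu(z)\,\bbE_\xi e^{-\beta\delta_\xi(\cR z)}.
\]
The volume-preserving involution $\cR\Psi_h^\xi$ changes the sign of $\delta_\xi$, so that $\int\delta_\xi^2e^{-\beta\delta_\xi}d\mu=\int\delta_\xi^2d\mu$. From $|e^{-a}-1+a|\le\frac12a^2(1+e^{-a})$ and Lemma \ref{lem:step}(ii), we obtain
\[
\int|\mu_1-\mu|\,dz\le\beta\int|\bbE_\xi\delta_\xi|\,d\mu+\beta^2\int\bbE_\xi\delta_\xi^2\,d\mu\le Ch^2\int\Lambda^2d\mu .
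\]
A Markov kernel does not increase $L^1$ distances, so the same bound holds for $\int|\mu_{\ell+1}-\mu_\ell|$. Summation gives \eqref{eq:tv}.

\textbf{Step 2} --- Time averages:

Let $|g_h|\le C\Lambda^2$ and $g_h\to g$ pointwise as $h\to0$. For $\ell\le L$ and $Th\le1$, estimate \eqref{eq:strongB} with $q=4$ gives $\int\Lambda^4d\mu_\ell\le C$. By the Cauchy--Schwarz inequality,
\[
\Big|\int g_h\,(\mu_\ell-\mu)\Big|\le C\Big(\int\Lambda^4(\mu_\ell+\mu)\Big)^{1/2}\Big(\int|\mu_\ell-\mu|\Big)^{1/2}\le C\sqrt{Th}.
\]
Since $h^2\le Th$, dominated convergence now shows that
\begin{gather}\label{eq:average}
\frac1L\sum_{\ell<L}\bbE g_h(z_\ell)\longrightarrow\int g\,d\mu\qquad\text{as }Th\to0 .
\end{gather}

\textbf{Step 3} --- The leading terms:

First take $g_h=h^{-2}\bbE_\xi[\varphi(H+\delta_\xi)-\varphi(H)]$. The left side of \eqref{eq:average} is then the left side of \eqref{eq:sharpW}. By Lemma \ref{lem:step}, Step 2 applies with
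\[
g=\tfrac12\varphi'(H)\tr\Sigma+\tfrac12\varphi''(H)\,p\cdot\Sigma p=\tfrac12\nabla_p\cdot\big(\varphi'(H)\Sigma p\big).
\]
Integration by parts in $p$ gives \eqref{eq:sharpW}.

Next write $\Delta H_L=M_L+\sum_{\ell<L}\bbE_\xi\delta_\xi(z_\ell)$, where $M$ is a martingale. The sum has $L^2$ norm $\cO(Th)=o(\sqrt{Th})$. The ratio $\bbE M_L^2/(Th)$ is the left side of \eqref{eq:average} for $g_h=h^{-2}\operatorname{Var}_\xi\delta_\xi$, and here $g=p\cdot\Sigma p$. This proves \eqref{eq:sharpS}.

In the last assertion, sufficiency follows from \eqref{eq:strongB}. For necessity, \eqref{eq:sharpS} provides $c,\tau_0>0$ such that $\bbE|\Delta H_\ell|^2\ge c\,\ell h^2$ whenever $\ell h^2\le\tau_0$. If $Th\ge\tau$ along a subsequence, with $0<\tau\le\tau_0$, we apply this bound to $\ell=\lfloor\tau/h^2\rfloor\le L$.
\end{proof}

\subsection{Limit of the Hamiltonian on the critical time scale}\label{subsec:limit}

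When $Th$ is of order one, the error does not vanish and we ask for its law.

\begin{assumption}\label{as:C}
Assumption \ref{as:B} holds, each $U_\xi$ is $C^3$, $U(x)\to\infty$ as $|x|\to\infty$, and $\Sigma(x)$ is positive definite for every $x$.
\end{assumption}

For $s<N_J$, the last condition says that the vectors $\nabla\psi_j(x)$, $j\in\cJ$, do not lie in an affine hyperplane.

In this subsection, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the real space $L^2(\bbR^{2d},dz)$. Let $b=\bbE_\xi b_\xi$, and let $\Phi_t$ be its flow, that is, the exact Hamiltonian dynamics. The operators $A=b\cdot\nabla$ and $A_\xi=b_\xi\cdot\nabla$ act on $L^2$ in the sense of distributions. Define
\begin{gather}
\begin{split}
\cE(f,g)&=\frac12\int\nabla_pf\cdot\Sigma(x)\nabla_pg\,dz,\\
\cV&=\big\{f\in L^2\cap W^{1,2}_{\mathrm{loc}}:\ Af=0,\ \cE(f,f)<\infty\big\}.
\end{split}
\end{gather}
Thus $\cV$ consists of Sobolev first integrals. By Lemma \ref{lem:V} below, the form $\cE$ with domain $\cV$ is closed. Let $B\ge0$ be the associated self-adjoint operator on the closure $\overline\cV$ of $\cV$ in $L^2$. Finally, let $\cH^h$ be the piecewise linear process with $\cH^h(\ell h^2)=H(z_\ell)$. Its time variable is $\tau=Th$.

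\begin{theorem}\label{thm:limit}
Let Assumption \ref{as:C} hold, and let $z_0$ have a density $\rho_0$. As $h\to0$, the process $\cH^h$ converges in law in $C([0,\infty))$ to a process $\cH$, which is the same for the random batch flow and the leapfrog scheme. If $\rho_0\in L^2$, then for $0\le\tau_1<\dots<\tau_k$ and $\varphi_i\in C_c^1(\bbR)$,
\begin{gather}\label{eq:fdd}
\bbE\prod_{i=1}^k\varphi_i(\cH(\tau_i))=\Big\langle\rho_0,\ e^{-\tau_1B}\varphi_1(H)\,e^{-(\tau_2-\tau_1)B}\varphi_2(H)\cdots e^{-(\tau_k-\tau_{k-1})B}\varphi_k(H)\Big\rangle ,
\end{gather}
where each operator acts on everything to its right.
\end{theorem}

\begin{remark}
On functions of $H$ the form is explicit. For $\varphi\in C_c^1(\bbR)$, integration by parts in $p$ gives
\[
\cE(\varphi(H),\varphi(H))=\frac12\int a(E)\varphi'(E)^2\,dE,\qquad a(E)=\int_{\{H<E\}}\tr\Sigma\,dz .
\]
If all elements of $\cV$ are functions of $H$, then \eqref{eq:fdd} describes a Markov evolution of the energy alone. In general $\cV$ records further slow variables, such as the well that the particle occupies. The theorem does not require knowing them.
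\end{remark}

We need two lemmas, which are proved in Appendix \ref{app:V}. The first says that a first integral controlled in the directions of the batch noise is controlled in all directions.

\begin{lemma}\label{lem:V}
Let Assumption \ref{as:C} hold.
\begin{enumerate}[(i)]
\item A function $f\in L^2$ belongs to $\cV$ if and only if $Af=0$ and $A_\xi f\in L^2$ for all $\xi$. For $f,g\in\cV$ we have $f\circ\Phi_t=f$ and $\cE(f,g)=\frac12\bbE_\xi\langle A_\xi f,A_\xi g\rangle$. The form $\cE$ is closed on $\cV$.
\item If $\varphi\in C_c^1(\bbR)$, then $\varphi(H)\in\cV$ and $\varphi(H)\cV\subset\cV$. The compactly supported elements are dense in $\cV$ for the norm $(\|f\|^2+\cE(f,f))^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:comp}
Let $v\in W^{1,2}(\bbR^{2d})$ vanish outside a compact set $Z$, and let $\Theta_1,\Theta_2$ be volume-preserving homeomorphisms of $\bbR^{2d}$. Then
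\[
\|v\circ\Theta_1-v\circ\Theta_2\|\le C_d\|\nabla v\|\sup_{\Theta_1^{-1}Z\,\cup\,\Theta_2^{-1}Z}|\Theta_1-\Theta_2| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Introduce the operators
\[
S_\xi f=f\circ\Psi_h^\xi,\qquad D_\xi=\frac{S_\xi-I}h,\qquad P_h=\bbE_\xi S_\xi,\qquad B_h=\frac{I-P_h}{h^2}.
\]
Each $S_\xi$ is unitary, with $S_\xi^*f=f\circ\Psi_{-h}^\xi$. Hence the transition operator $P_h$ is a contraction, and
\begin{gather}\label{eq:form}
\langle B_hf,f\rangle=\tfrac12\bbE_\xi\|D_\xi f\|^2 .
\end{gather}
For both \eqref{eq:flow} and \eqref{eq:leap}, and for both signs of $h$, we have locally uniformly
\begin{gather}\label{eq:expand}
\Psi_h^\xi(z)=z+hb_\xi+\frac{h^2}2(b_\xi\cdot\nabla)b_\xi+\cO(|h|^3).
\end{gather}
In particular $S_\xi^*\to I$ strongly. Moreover,
\begin{gather}\label{eq:quotient}
D_\xi^*v\to-A_\xi v\ \text{ in }L^2\quad\text{for every compactly supported }v\in W^{1,2}.
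\end{gather}
Indeed, this is clear for $v\in C_c^\infty$. It extends by mollification, since Lemma \ref{lem:comp} gives $\|D_\xi^*v\|\le C_Z\|\nabla v\|$, uniformly in $h$, for $v$ supported in a fixed compact set $Z$.

\textbf{Step 1} --- The symmetric sweep:

Let $K$ be the number of possible batches. List them once in any order and then once in the reverse order. Write $b_i,A_i,S_i,D_i$ for the objects attached to the $i$-th entry, $1\le i\le2K$. Then $\sum_ib_i=2Kb$. The list is invariant under $i\mapsto2K+1-i$, so any expression $c_{ik}$ depending only on the $i$-th and $k$-th batches satisfies
\begin{gather}\label{eq:palindrome}
\sum_{i<k}c_{ik}=\frac12\sum_{i,k}c_{ik}-\frac12\sum_ic_{ii}.
\end{gather}
The product $Q=S_1^*\cdots S_{2K}^*$ is composition with a volume-preserving map $\Theta_h$. By \eqref{eq:expand} and \eqref{eq:palindrome}, locally uniformly,
\begin{gather*}
\begin{split}
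\Theta_h(z)&=z-h\sum_ib_i+h^2\Big(\frac12\sum_i(b_i\cdot\nabla)b_i+\sum_{i<k}(b_i\cdot\nabla)b_k\Big)+\cO(h^3)\\
&=z-2Khb+\tfrac12(2Kh)^2(b\cdot\nabla)b+\cO(h^3)=\Phi_{-2Kh}(z)+\cO(h^3).
\end{split}
\end{gather*}
Let $v\in\cV$ have compact support. Since $v\circ\Phi_{-2Kh}=v$, Lemma \ref{lem:comp} gives $\|Qv-v\|=\cO(h^3)$. On the other hand, telescoping twice gives the identity
\[
Q-I=\sum_k(S_k^*-I)+\sum_{i<k}(S_i^*-I)S_{i+1}^*\cdots S_{k-1}^*(S_k^*-I).
\]
The first sum equals $-2Kh^2B_h^*$. We conclude that, in $L^2$,
\begin{gather}\label{eq:sweep}
2KB_h^*v=\sum_{i<k}D_i^*S_{i+1}^*\cdots S_{k-1}^*D_k^*v+\cO(h).
\end{gather}
Each summand contains two difference quotients. One of them can be moved to the other side of an inner product, so one derivative of $v$ will suffice.

\textbf{Step 2} --- Convergence of the resolvents:

Fix $g\in\overline\cV$ and let $u_h=(I+B_h)^{-1}g$, which exists because $P_h$ is a contraction. By \eqref{eq:form},
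\begin{gather}\label{eq:energy}
\|u_h\|^2+\tfrac12\bbE_\xi\|D_\xi u_h\|^2=\langle g,u_h\rangle .
\end{gather}
Thus $u_h$ and all $D_\xi u_h$ are bounded. Take a subsequence along which they converge weakly, and let $u$ be the limit of $u_h$. Testing against $C_c^\infty$ and using \eqref{eq:quotient} identifies the limit of $D_\xi u_h$ as $A_\xi u$, so $A_\xi u\in L^2$. Since $\bbE_\xi D_\xi u_h=h(u_h-g)\to0$, we also have $Au=0$. Lemma \ref{lem:V} shows that $u\in\cV$.

Now pair \eqref{eq:sweep} with $u_h$. The factor $D_iu_h$ converges weakly to $A_iu$, while $S_{i+1}^*\cdots S_{k-1}^*D_k^*v$ converges strongly to $-A_kv$. Using \eqref{eq:palindrome} and $\sum_kA_kv=0$, we get
\[
2K\langle B_hu_h,v\rangle\longrightarrow-\sum_{i<k}\langle A_iu,A_kv\rangle=\frac12\sum_i\langle A_iu,A_iv\rangle=2K\cE(u,v).
\]
Hence $\langle u,v\rangle+\cE(u,v)=\langle g,v\rangle$ for compactly supported $v\in\cV$, and by density for all $v\in\cV$. This means that $u=(I+B)^{-1}g$, so the whole family converges weakly. The right side of \eqref{eq:energy} tends to $\langle g,u\rangle=\|u\|^2+\frac12\bbE_\xi\|A_\xi u\|^2$. By weak lower semicontinuity of each term on the left, $\|u_h\|\to\|u\|$. Therefore $u_h\to u$ strongly.

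\textbf{Step 3} --- Convergence of the semigroups:

We use the following case of \cite[Chapter 1, Theorem 6.5]{ek}. Let $P_h$ be linear contractions on a Banach space, and let $-B$ generate a strongly continuous contraction semigroup on a closed subspace. Suppose that each $f\in D(B)$ admits $f_h\to f$ with $h^{-2}(I-P_h)f_h\to Bf$. Then, for every $f$ in the subspace,
\begin{gather}\label{eq:semigroup}
P_h^{\lfloor\tau/h^2\rfloor}f\longrightarrow e^{-\tau B}f,\quad\text{uniformly for bounded }\tau\ge0 .
\end{gather}
Step 2, applied to $g=(I+B)f$, verifies the hypothesis with $f_h=u_h$. So \eqref{eq:semigroup} holds in $L^2$ for all $f\in\overline\cV$.

\textbf{Step 4} --- Convergence in law:

By the Markov property and \eqref{eq:strongB} with $q=4$,
\[
\bbE\big[|H(z_n)-H(z_\ell)|^4\,\big|\,z_0\big]\le C_\tau\Lambda(z_0)^4\big((n-\ell)h^2\big)^2,\qquad \ell\le n\le\tau/h^2 .
\]
Kolmogorov's criterion, applied on the events $\{\Lambda(z_0)\le R\}$ for large $R$, shows that the processes $\cH^h$ are tight.

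Suppose that $\rho_0\in L^2$, and put $n_i=\lfloor\tau_i/h^2\rfloor$. Then $\cH^h(\tau_i)-H(z_{n_i})\to0$ in probability, and
\[
\bbE\prod_i\varphi_i(H(z_{n_i}))=\big\langle\rho_0,\ P_h^{n_1}\varphi_1(H)P_h^{n_2-n_1}\varphi_2(H)\cdots P_h^{n_k-n_{k-1}}\varphi_k(H)\big\rangle .
\]
By Lemma \ref{lem:V}(ii), $\varphi_k(H)\in\overline\cV$, and multiplication by $\varphi_i(H)$ preserves $\overline\cV$. Applying \eqref{eq:semigroup} from right to left, we see that this expression converges to the right side of \eqref{eq:fdd}. These expectations determine the finite-dimensional laws. Hence $\cH^h$ has a unique limit point, and it is the same for both dynamics.

Finally, a general density is an $L^1$ limit of densities in $L^2$. The total variation distance between two laws of $\cH^h$ is at most the $L^1$ distance between their initial densities, for every $h$. Convergence in law therefore extends to all $\rho_0$.
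\end{proof}

\section{Examples}\label{sec:examples}

The first two examples can be solved exactly and show that no term in \eqref{eq:strong} can be dropped. We then give a lower bound beyond the critical scale, and apply the results to a model from \cite{llp}.

\subsection{A free particle}

Take $d=s=1$, $V_1=0$ and two terms $\psi_\pm(x)=\pm x$. The forces are independent signs $\epsilon_\ell$, and $G=1$, $\kappa=p_0^2/2$, $\theta=Th$. With $Y=h\sum_{\ell<L}\epsilon_\ell$,
\[
\Delta H_L=p_0Y+\tfrac12Y^2,\qquad \bbE\Delta H_L=\tfrac12\theta,\qquad \bbE|\Delta H_L|^2\ge2\kappa\theta+\tfrac14\theta^2 .
\]
Both terms of \eqref{eq:strong} are thus attained, up to constants, for all $T$ and $h$. By symmetry, $\|\Delta H_L\|_q\ge\max(\|p_0Y\|_q,\frac12\|Y^2\|_q)$. As $L\to\infty$ with $\theta$ fixed, $Y$ converges with all moments to $\mathcal N(0,\theta)$. Hence the factors $\sqrt q$ and $q$ are optimal too.

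\subsection{A potential unbounded from below}

Keep $\psi_\pm$, and take $V_1(x)=-x$ and $p_0=0$. The force is now $1+\epsilon_\ell$, and
\[
\Delta H_L=\sum_{\ell<L}\epsilon_\ell(x_{\ell+1}-x_\ell)=h^2\sum_{\ell<L}\big(\ell+\tfrac12\big)\epsilon_\ell+\tfrac12Y^2 .
\]
The two terms are orthogonal, so $\bbE|\Delta H_L|^2\ge h^4(L^3/3-L/12)\ge T^3h/4$. The cubic factor in the strong bound \eqref{eq:old} is therefore needed for a particle that can fall forever. By Remark \ref{rem:below}, this does not happen when $U$ has a Gibbs distribution.

\subsection{Heating beyond the critical time scale}

Linear heating is not special to the free particle.

\begin{proposition}\label{prop:heat}
Let Assumption \ref{as:A} hold. Suppose that $\inf U>-\infty$, that each $\nabla U_\xi$ is Lipschitz, and that $\tr\Sigma\ge\lambda>0$ everywhere. For every $z_0$ there is $c>0$ such that
\[
\tfrac14\lambda Th\le\bbE\Delta H_L\le G^2Th\qquad\text{whenever } h\le c\text{ and }T\le ch^{-3}.
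\]
\end{proposition}

\begin{proof}
The upper bound is \eqref{eq:weak} for the identity function. For the lower bound, let $h\le1$, consider one step from $(x,p)$, and put $y=x(h)-x-hp$. Then $|y|\le Gh^2/2$ and $y=-\frac12h^2\nabla U_\xi(x)+\cO(h^3(1+|p|))$. The remainder in \eqref{eq:split} below satisfies $r_\xi=\chi_\xi(x)\cdot y+\cO(h^3(1+|p|))$. Since $-\bbE_\xi[\chi_\xi\cdot\nabla U_\xi]=\tr\Sigma$, we obtain
\[
\bbE_\xi\delta_\xi\ge\tfrac12\lambda h^2-Ch^3(1+|p|).
\]
By \eqref{eq:kinetic}, $(h\,\bbE|p_\ell|)^2\le2(H(z_0)-\inf U)h^2+2G^2Th^3$. Thus $Ch(1+\bbE|p_\ell|)\le\lambda/4$ if $c$ is small, and summation over $\ell$ finishes the proof.
\end{proof}

\subsection{An interacting particle in a harmonic trap}

Consider the test model of \cite[Section 4.1]{llp} with one moving particle, the others being fixed at points $a_j\in\bbR$:
\[
V_1(x)=\tfrac12\alpha x^2,\qquad \psi_j(x)=\tfrac12\ln\big(1+(x-a_j)^2\big),\qquad\alpha>0 .
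\]
The force is unbounded, so \eqref{eq:old} does not apply. Assumption \ref{as:B} holds for both dynamics once a constant is added to $V_1$. The function $u/(1+u^2)$ takes each value at most twice. Hence $\Sigma(x)>0$ for all $x$ if $s<N_J$ and at least three of the $a_j$ are distinct. Theorems \ref{thm:main}(ii), \ref{thm:sharp} and \ref{thm:limit} then all apply. In particular, a leapfrog trajectory started at equilibrium has a vanishing maximal energy error in $L^2$ exactly when it consists of $o(\Delta t^{-2})$ steps.

\appendix
\section{Proof of Lemma \ref{lem:step}}\label{app:step}

\begin{proof}
(i) Let $(x(t),p(t))$ solve \eqref{eq:flow} from $(x,p)$. The function $H-w_\xi=U_\xi+|p|^2/2$ is constant along it, so $\delta_\xi=w_\xi(x(h))-w_\xi(x)$. Define
\begin{gather}\label{eq:split}
\eta_\xi=w_\xi(x+hp)-w_\xi(x),\qquad r_\xi=w_\xi(x(h))-w_\xi(x+hp).
\end{gather}
Then $\bbE_\xi\eta_\xi=0$, because $\bbE_\xi w_\xi\equiv0$. The bounds follow from $|\nabla w_\xi|\le2G$ and $|x(h)-x-hp|\le Gh^2/2$.

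(ii) Write $\Lambda=\Lambda(x,p)$, and consider first the flow. Along it $\dot H=p\cdot\chi_\xi$, and at every point
\begin{gather}\label{eq:power}
|p\cdot\chi_\xi|\le2G|p|\sqrt{1+U}\le2G(1+H).
\end{gather}
Thus solutions are global and $|p(t)|\le C\sqrt\Lambda$ for $t\le h\le1$. The path $x(t)$ and the point $x+hp$ lie in a ball of radius $Ch\sqrt\Lambda$ around $x$. The function $\sqrt{1+U}$ is $(G/2)$-Lipschitz, so all batch forces are bounded by $C\sqrt\Lambda$ on this ball. The argument of (i) applies with $C\sqrt\Lambda$ in place of $G$.

For the leapfrog scheme, \eqref{eq:leap} and the Lipschitz bound give
\[
|b_\xi(z)|\le C\sqrt\Lambda,\qquad|\Psi_h^\xi(z)-z-hb_\xi(z)|\le Ch^2\sqrt\Lambda .
\]
Moreover $\nabla H$ is Lipschitz, $|\nabla H(z)|\le C\sqrt\Lambda$, and $\nabla H\cdot b_\xi=p\cdot\chi_\xi$. Taylor's formula gives $|\delta_\xi-hp\cdot\chi_\xi(x)|\le Ch^2\Lambda$. We take $\eta_\xi=hp\cdot\chi_\xi(x)$ and use \eqref{eq:power}.

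(iii) By \eqref{eq:expand}, the two maps differ by $\cO(h^3)$ at a fixed point $z$. Expanding $w_\xi(x(h))-w_\xi(x)$ therefore gives, in both cases,
\[
\delta_\xi=hp\cdot\chi_\xi+\frac{h^2}2\big(p\cdot\nabla^2w_\xi\,p-\chi_\xi\cdot\nabla U_\xi\big)+\cO(h^3).
\]
The limits follow from $\bbE_\xi w_\xi\equiv0$ and $\nabla U_\xi=\nabla U-\chi_\xi$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:V} and \ref{lem:comp}}\label{app:V}

\begin{proof}[Proof of Lemma \ref{lem:V}]
(i) We have $A_\xi-A=\chi_\xi\cdot\nabla_p$. This shows that $A_\xi f\in L^2$ for $f\in\cV$, and it gives the formula for $\cE$.

Conversely, let $f\in L^2$ satisfy $Af=0$ and $A_\xi f\in L^2$ for all $\xi$. The maps $\Phi_t$ are volume-preserving $C^2$ diffeomorphisms. For $\phi\in C_c^1$ we have $\frac d{dt}\langle f,\phi\circ\Phi_t\rangle=\langle f,A(\phi\circ\Phi_t)\rangle=0$, so $f\circ\Phi_t=f$. First derivatives of $f$ are distributions of order at most one, and may be multiplied by $C^1$ functions. Hence
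\[
\nabla_pf=\Sigma^{-1}\bbE_\xi[\chi_\xi A_\xi f]\in L^2_{\mathrm{loc}} .
\]
To obtain the remaining derivatives, we transport these by the flow. The vector fields $Y_i=(\partial_{p_i}\Phi_t)\circ\Phi_{-t}$ are $C^1$ and divergence free. For $\phi\in C_c^1$, a change of variables and the invariance of $f$ give
\[
\int f\,Y_i\cdot\nabla\phi\,dz=\int f\,\partial_{p_i}(\phi\circ\Phi_t)\,dz=-\int\big((\partial_{p_i}f)\circ\Phi_{-t}\big)\phi\,dz .
\]
Thus $Y_i\cdot\nabla f\in L^2_{\mathrm{loc}}$. On a given ball, the position components of $Y_1,\dots,Y_d$ form a matrix $tI_d+\cO(t^2)$, which is invertible for a small fixed $t>0$. On that ball, each $\partial_{x_j}$ is a combination of the $Y_i\cdot\nabla$ and the $\partial_{p_i}$ with $C^1$ coefficients. Therefore $f\in W^{1,2}_{\mathrm{loc}}$, and $f\in\cV$. Closedness follows from this characterization, because $A$ and $A_\xi$ are continuous from $L^2$ to distributions.

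(ii) The sublevel sets of $H$ are compact, $AH=0$, and $A_\xi H=p\cdot\chi_\xi$. The first two claims follow from the product rule. Choose $\zeta\in C_c^1(\bbR)$ equal to $1$ on $[-1,1]$. For $f\in\cV$ and $R\ge1$, the function $f_R=\zeta(H/R)f\in\cV$ has compact support, and
\[
A_\xi f_R=\zeta(H/R)A_\xi f+R^{-1}\zeta'(H/R)(p\cdot\chi_\xi)f .
\]
By \eqref{eq:power}, the coefficient of $f$ in the last term is bounded uniformly in $R$. It tends to zero pointwise. Dominated convergence gives $f_R\to f$ and $A_\xi f_R\to A_\xi f$ in $L^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:comp}]
Let $m$ be the Hardy--Littlewood maximal function of $|\nabla v|$. Then $\|m\|\le C_d\|\nabla v\|$, and
\[
|v(z)-v(z')|\le C_d|z-z'|\big(m(z)+m(z')\big)
\]
for $z,z'$ outside a null set \cite{hajlasz}. As in \cite{crippa}, we apply this inequality along the two maps, at the points $\Theta_1(z)$ and $\Theta_2(z)$. The left side vanishes unless $z\in\Theta_1^{-1}Z\cup\Theta_2^{-1}Z$, and $\|m\circ\Theta_i\|=\|m\|$ by volume preservation. Taking $L^2$ norms proves the lemma.
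\end{proof}

\end{document}
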